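\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\oea}{\mbox{$(1+1)$~EA}\xspace}
\newcommand{\mea}{\mbox{$(\mu+1)$~EA}\xspace}
\newcommand{\onemax}{\textsc{OneMax}\xspace}
\newcommand{\leadingones}{\textsc{Leading\-Ones}\xspace}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\sloppy

\title{Large Populations Can Ignore Log-Concave Posterior Noise on Unimodal Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Antipov and Doerr showed that the $(1+1)$ evolutionary algorithm (EA) withstands much more prior noise on LeadingOnes if it never re-evaluates its parent. Noise that is added to the objective value is a harder test for this approach, since a lucky evaluation can return a value that no solution has.

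We analyze the $(\mu+1)$ EA without re-evaluations under independent, identically distributed additive noise with a continuous distribution. For every fixed noise distribution with a log-concave upper tail, a suitable polynomial population size gives a polynomial expected runtime on \emph{every} unimodal function with polynomially bounded integer values. For every log-concave distribution, we determine the logarithm of the runtime on OneMax with the best population size up to a constant factor, provided that this logarithm is $O(\sqrt n)$. In particular, under Gaussian noise a polynomial runtime on OneMax is attainable if and only if the variance is $O(\log n)$. The large population is essential: for $\mu\le n^{1-\varepsilon}$, any variance $\omega(1/\log n)$ already makes this runtime super-polynomial. An assumption on the tail is also needed: under long-tailed noise, no single polynomial bound covers all unimodal functions with values in $\{0,\dots,n\}$.
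\end{abstract}

\section{Introduction}

An elitist evolutionary algorithm (EA) keeps the solutions with the best observed objective values. When the observations are noisy, it therefore keeps the solutions that were overestimated most. The usual remedy, assumed in most runtime analyses, is to evaluate a solution anew whenever it takes part in a comparison. The standard evidence for this practice is an ant colony optimizer that is misled by stored path lengths~\cite{ST12} and works well once they are re-evaluated~\cite{DHK12}.

Antipov and Doerr~\cite{AD25} showed that the remedy can do more harm than the noise. Without re-evaluations, the \oea optimizes \leadingones in time $O(n^2)$ under prior noise of up to constant rate. With them, it needs super-polynomial time at rates $\omega(n^{-2}\log n)$~\cite{Sud21}. Benefits of keeping old values are also known for \onemax under one-bit noise~\cite{QYZ18} and for a bi-objective benchmark~\cite{DDHW23}. In continuous optimization, the effect of an overvalued parent on the local progress was studied in~\cite{AB02}. Antipov and Doerr expect their finding to extend to other algorithms and problems.

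Their explanation, however, relies on the noise acting on the search point. A wrong value is then the true value of a nearby point, and mutation can repair the error by creating that point. This repair is not available under \emph{posterior} noise, where a random error is added to the objective value. Such errors are the standard model of an imprecise measurement, and for them the worry about lucky evaluations is most plausible.

Runtime analyses of EAs under posterior noise mostly assume fresh evaluations. The \oea then tolerates Gaussian noise on \onemax only up to a variance of order $1/\log n$, and populations increase the robustness in several noise models~\cite{GK16}. The \mea with polynomial $\mu$ fails for variances $\sigma^2\ge n^3$, whereas the compact genetic algorithm handles every polynomial variance~\cite{FKKS15}. Suitably tuned non-elitist EAs are also robust~\cite{DL15}. For errors that persist, the closest results we know concern distortions frozen into the fitness landscape. They show that elitist algorithms with a single parent get stuck on overrated points~\cite{FKNR22,LSS24}. We are not aware of a result that says how much posterior noise an elitist population can ignore.

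\emph{Our contribution:} We answer this question for the standard \mea, with mutation rate $1/n$ and one evaluation per individual. The errors are independent and identically distributed, and their distribution is continuous. The answer depends on their upper tail only. Let $K(L)$ be the distance over which the tail probability falls from $e^{-L}$ to $e^{-L-1}$, and let
\begin{equation}\label{eq:Lstar}
L^*=\min\{L\ge\ln n \mid L\ge K(L)\ln n\}.
\end{equation}
Suppose that the tail function is log-concave, as it is for Gaussian, Laplace, exponential, logistic and uniform noise. We prove that a population of size $e^{O(L^*)}$ optimizes every unimodal function with polynomially bounded integer values in expected time $e^{O(L^*)}$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). On \onemax, every population size needs time $e^{\Omega(\min\{L^*,\sqrt n\})}$ (Theorem~\ref{thm:lower}). Hence, for $\sigma\le n^{1/3}$, the best expected runtime on \onemax is
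\begin{align*}
&\exp\big(\Theta(\log n+(\sigma\log n)^{2/3})\big)&&\text{under Gaussian noise of variance $\sigma^2$,}\\
&n^{\Theta(1+\sigma)}&&\text{under Laplace or exponential noise of scale $\sigma$.}
\end{align*}

Two further results show where this robustness ends. For any constant $\varepsilon>0$, populations of size at most $n^{1-\varepsilon}$ need super-polynomial time on \onemax under Gaussian noise of variance $\omega(1/\log n)$, and time $\exp(n^{\Omega(1)})$ under Laplace noise of constant scale (Theorem~\ref{thm:small}). So the robustness of the \oea to constant prior noise does not carry over to constant posterior noise. For a fixed long-tailed noise distribution, such as a Pareto or log-normal one, no choice of population sizes gives one polynomial bound for all unimodal functions with values in $\{0,\dots,n\}$ (Theorem~\ref{thm:long}).

The mechanism behind the upper bound differs from the one in~\cite{AD25}. Lucky evaluations do accumulate, and they raise the value that an offspring must beat. Far out in a log-concave tail, however, a fixed gain in true fitness multiplies the chance of acceptance by at least a constant. The best individuals therefore speed up geometrically relative to the rest, and each fitness level gets only a limited opportunity to reproduce. In a large population this opportunity is too small to replace most individuals, so the value to beat cannot rise much until the best individuals have caught up with it. The main difficulty is to exclude that, on an arbitrary function, many individuals reach the high levels later along other routes.

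We borrow the description of a population as a fitness wave with a cutoff at its front from population genetics, where it is also known that such waves can become infinitely fast without the cutoff~\cite{TLK96,PSK10,DM11}. Our proofs do not use results from these works.

\section{Preliminaries}

This section fixes the model and collects a few tools. We write $[a..b]$ for the set of integers from $a$ to $b$. Throughout, $n\ge 2$.

\subsection{Fitness Functions and Posterior Noise}

We maximize functions $f\colon\{0,1\}^n\to[0..D]$ with maximum value $D$, and call $f(x)$ the \emph{level} of $x$. Let $M(x,y)$ be the probability that flipping each bit of $x$ independently with probability $1/n$ yields $y$. Note that $M(x,x)\ge 1/4$.

For $p\in(0,1/4]$, we call $f$ \emph{$p$-improvable} if this mutation turns each non-optimal point into a strictly better one with probability at least $p$. We call $f$ \emph{unimodal} if each non-optimal point has a strictly better Hamming neighbor. Unimodal functions are $\frac1{en}$-improvable. Examples are \leadingones and \onemax, the number of one-bits.

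An evaluation of $x$ returns $f(x)+\xi$, where $\xi$ is drawn independently each time from one distribution. This distribution may depend on $n$ unless we call it \emph{fixed}. We always assume that its \emph{tail function} $G(z)=\Pr[\xi\ge z]$ is continuous. For $L>0$ let
\[
u(L)=\max\{z\mid G(z)=e^{-L}\},\qquad K(L)=u(L+1)-u(L).
\]
We say that $G$ is \emph{log-concave} on an interval if $-\ln G$ is convex there, with the value $+\infty$ allowed. If the noise has a log-concave density, then $G$ is log-concave on $\R$.

\subsection{The \texorpdfstring{\mea}{(mu+1) EA}}

The algorithm starts with $\mu$ independent, uniformly random search points. It evaluates each of them once and stores the results. An \emph{iteration} consists of three steps.
\begin{enumerate}
\item Choose a parent $x$ uniformly from the population and sample $y$ from $M(x,\cdot)$.
\item Evaluate $y$ once, store the result, and add $y$ to the population.
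\item Remove the individual with the smallest stored value.
\end{enumerate}
As in~\cite{AD25}, an offspring equal to its parent counts as a new individual. The \emph{runtime} $T$ is the number of evaluations, the initial ones included, until an optimum of $f$ is evaluated. In the analysis we let the algorithm run forever.

The smallest stored value in the population is the \emph{threshold} $v$. It never decreases. Almost surely all stored values are distinct, so the population consists of exactly those individuals evaluated so far whose stored value is at least $v$. An offspring of level $i$ is accepted with probability $G(v-i)$.

\subsection{Auxiliary Tools}

We use Gr\"onwall's inequality, Doob's $L^2$ inequality, and the maximal form of the Azuma--Hoeffding inequality. The last one says that a martingale starting at zero, with increments in $[-1,1]$, leaves $[-d,d]$ within $m$ steps with probability at most $2e^{-d^2/(2m)}$.

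The first lemma lists the consequences of log-concavity that we need.

\begin{lemma}\label{lem:tail}
Let $u=u(L)$ and $K=K(L)$, and let $G$ be log-concave on $[u,\infty)$. Put $\bar G(z)=G(\max\{z,u\})$.
\begin{enumerate}
\item[(1)] If $w\le v$ and $i\le j$, then $\bar G(v-i)\,\bar G(w-j)\le\bar G(w-i)\,\bar G(v-j)$.
\item[(2)] If $z\ge u$ and $i\ge0$, then $G(z+i)\le e^{-\lfloor i/K\rfloor}G(z)$. Moreover, $\sum_{i=0}^\infty e^{-\lfloor i/K\rfloor}\le 2(K+1)$.
\item[(3)] The function $K(\cdot)$ is continuous and non-increasing on $(L,\infty)$.
\item[(4)] If $G$ is log-concave on $\R$ and $z\le u$, then $G(z+K)\ge G(z)/e$ and $G(z-1)\le e^{1/K}G(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $-\ln\bar G$ is constant up to $u$, and convex and non-decreasing afterwards. So it is convex on $\R$. This gives (1), because the pairs $(w-j,v-i)$ and $(w-i,v-j)$ have the same sum and the first encloses the second.

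The chord of $-\ln G$ over $[u,u+K]$ has slope $1/K$. By convexity, chords further right have at least this slope and chords further left have at most this slope. This proves (4) and the first claim of (2). For the sum in (2), at most $K+1$ integers $i$ share a value of $\lfloor i/K\rfloor$, and $\sum_{r\ge0}e^{-r}<2$. Finally, on $(L,\infty)$ the function $u(\cdot)$ is the inverse of an increasing convex function. Hence it is concave, which gives (3).
\end{proof}

By (3), the minimum in~\eqref{eq:Lstar} exists whenever $G$ is log-concave on $\R$.

The second lemma says that a sample is rarely much sparser than expected below any cutoff, even if the cutoff depends on the sample.

\begin{lemma}\label{lem:sample}
Let $U_1,\dots,U_c$ be independent and uniform in $[0,1]$, and let
\[
R_c=\sup_{q\in[0,1]}\frac{cq}{\max\{1,|\{i\mid U_i<q\}|\}}.
\]
Then $E[R_c]\le 6$.
\end{lemma}

\begin{proof}
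Let $U_{(1)}\le\dots\le U_{(c)}$ be the sorted values and let $U_{(c+1)}=1$. If exactly $j$ values are below $q$, then $q\le U_{(j+1)}$. Since $\max\{1,j\}\ge(j+1)/2$, we get $R_c\le 2c\max_{j\in[1..c+1]}U_{(j)}/j$. The numbers $U_{(j)}/j$ are the running averages of the $c+1$ spacings. The spacings are exchangeable, so these averages form a reverse martingale. By Doob's inequality, their maximum has expectation at most $2E[U_{(1)}^2]^{1/2}\le 2\sqrt2/c$.
\end{proof}

\section{Runtime Analysis}

\subsection{Large Populations}

We begin with the upper bound. It assumes nothing about the noise distribution below $u(L)$, and it holds for arbitrary initial search points.

\begin{theorem}\label{thm:upper}
Let $f\colon\{0,1\}^n\to[0..D]$ be $p$-improvable. Let $\mu$ exceed a sufficiently large absolute constant and put $L=\frac1{100}\ln\mu$. Assume that $G$ is log-concave on $[u(L),\infty)$ and that
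\begin{equation}\label{eq:cond}
L\ge\max\Big\{\ln(D+1),\ 8\,(K(L)+1)\ln\Big(1+\frac1p\Big)\Big\}.
\end{equation}
Then, with probability at least $1-\exp(-\mu^{0.03})$, the population of the \mea contains an optimum at some time within the first $\mu^{1.1}$ evaluations. If also $L\ge\ln n$, then $E[T]\le\mu^{1.1}$.
\end{theorem}

\begin{corollary}\label{cor:upper}
Let $n$ be sufficiently large and let $G$ be log-concave on $\R$. If $\ln\mu\ge 3200L^*+100\ln(D+1)$, then $E[T]\le\mu^{1.1}$ on every unimodal $f\colon\{0,1\}^n\to[0..D]$.
\end{corollary}

We prepare the proofs with some notation and three lemmas, all under the assumptions of Theorem~\ref{thm:upper}. Let $u=u(L)$, $K=K(L)$ and $N=e^L$. Thus
\[
\mu=N^{100},\qquad G(u)=1/N,\qquad D+1\le N,
\]
and $N$ is large. We use real time, with the $i$-th iteration taking place at time $i/\mu$, and we follow the run up to time $N^6$. This period contains at most $2N^{106}$ evaluations.

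Let $v_t$ be the threshold at time $t$, and let $a_t(i)=G(v_t-i)$. Let $P_t$ be the counting measure of the population. Let $g_t$ be the counting measure of \emph{all} individuals evaluated up to time $t$, whether accepted or not. An iteration at time $t$ is already included in these quantities.

We treat signed measures on $\{0,1\}^n$ as row vectors. For a function $h$, we write $\nu h$ for the pointwise product and $\nu(h)=\sum_x\nu(x)h(x)$. A function of the level, such as $a_t$, is also read as a function of the search point. We write $\ind_{\le j}$ for the indicator of the levels up to $j$, and $\nu({>}j)$ and $\nu({\ge}j)$ for the mass of the corresponding levels.

The measure $g_t$ may be very sparse, so we measure its fluctuations in a weak norm. A \emph{level function} is a function with values in $[0,1]$ that depends on the level only. Define the seminorm
\[
\|\nu\|=\sup\,2^{-r}\,\big|(\nu h_0Mh_1M\cdots Mh_r)(1)\big|,
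\]
where the supremum is over all $r\ge0$ and all level functions $h_0,\dots,h_r$. For every level function $h$ we have
\begin{equation}\label{eq:norm}
|\nu(h)|\le\|\nu\|\le\sum_x|\nu(x)|,\qquad\|\nu hM\|\le 2\,(\max h)\,\|\nu\|.
\end{equation}

The first lemma shows that $g_t$ nearly solves a linear equation. The removal of individuals enters this equation only through the coefficients $a_t$.

\begin{lemma}\label{lem:fluid}
With probability at least $1-\exp(-N^3)$, all $t\le N^6$ satisfy
\begin{align}
\|P_t-g_ta_t\|&\le N^{57},\label{eq:alive}\\
\Big\|g_t-g_0-\int_0^tg_sa_sM\,ds\Big\|&\le N^{64}.\label{eq:flow}
\end{align}
\end{lemma}

\begin{proof}
We can write $(\nu h_0M\cdots Mh_r)(1)=\nu(\varphi)$ for a function $\varphi$ with values in $[0,1]$. The expression is linear in each $h_i$, so the supremum may be restricted to level functions with values in $\{0,1\}$. For each $r$ this leaves at most $2^{N(r+1)}$ functions $\varphi$.

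Fix such a $\varphi$, a level $i$ and a number $z$. Denote the error in the evaluation of an individual $y$ by $\xi_y$. The process
\[
g_t(\varphi)-g_0(\varphi)-\int_0^t(P_sM)(\varphi)\,ds,
\]
observed at the times of the iterations, is a martingale. So is
\[
\sum_{y\text{ evaluated so far},\ f(y)=i}\varphi(y)\big(\ind[\xi_y\ge z]-G(z)\big),
\]
observed after each evaluation. Both have increments in $[-1,1]$ and at most $2N^{106}$ steps. Hence each of them exceeds $2^rN^{55}$ in absolute value with probability at most $2\exp(-4^rN^4/4)$.

Let $z$ range over a grid, including $\pm\infty$, on which $G$ takes each multiple of $1/\lceil 2N^{106}\rceil$ in $[0,1]$ once. A union bound over $r$, $\varphi$, $i$ and $z$ shows that, with probability at least $1-\exp(-N^3)$, none of these deviations occurs. Both $\ind[\xi_y\ge z]$ and $G(z)$ are monotone in $z$. So the bound on the second process then holds for all real $z$, with an additional error of at most $1$.

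Taking $z=v_t-i$ and summing over the levels gives $\|P_t-g_ta_t\|\le N(N^{55}+1)$, which proves~\eqref{eq:alive}. The first process changes by at most $1$ between iterations. By~\eqref{eq:norm} and~\eqref{eq:alive}, the left side of~\eqref{eq:flow} is therefore at most $N^{55}+1+2N^6N^{57}\le N^{64}$.
\end{proof}

From now on we fix a run that satisfies~\eqref{eq:alive} and~\eqref{eq:flow}. The next two lemmas are deterministic statements about this run. In particular, the times chosen in their proofs need not be stopping times.

Put $\Gamma=N^{65}$, and let $t_j$ be the first time with $g_t({\ge}j)\ge\Gamma$. The \emph{front} at time $t$ is $b_t=\max\{j\mid t_j\le t\}$. Thus $t_0=0$ and $g_t({>}b_t)<\Gamma$. By~\eqref{eq:alive} we have $\mu\le\mu a_0(b_0)+\Gamma+N^{57}$, and so
\begin{equation}\label{eq:start}
a_0(b_0)\ge 1/2.
\end{equation}

The second lemma is a version of the familiar argument that the best individuals first multiply and then improve~\cite{Wit06}.

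\begin{lemma}\label{lem:front}
Let $\ell=4\ln(1+1/p)$. If $j<D$ and $t_j\le t\le\min\{t_{j+1},N^6\}$, then $\int_{t_j}^ta_s(j)\,ds\le\ell$.
\end{lemma}

\begin{proof}
Let $\theta(t)$ be this integral and let $J(t)=\int_{t_j}^ta_s(j)\,g_s({\ge}j)\,ds$. A parent of level at least $j$ has an offspring of level at least $j$ with probability at least $1/4$, and one of level above $j$ with probability at least $p$. The function $a_s$ is non-decreasing in the level, and $2N^{64}\le\Gamma/2$. Applying~\eqref{eq:flow} at the times $t_j$ and $t$ thus gives
\[
g_t({\ge}j)\ge\frac\Gamma2+\frac{J(t)}4,\qquad g_t({>}j)\ge pJ(t)-\frac\Gamma2.
\]
The first inequality implies $J'\ge\theta'\cdot(\Gamma/2+J/4)$, and hence $J\ge2\Gamma(e^{\theta/4}-1)$. For $t<t_{j+1}$, the second implies $pJ(t)<2\Gamma$. Together they give $\theta(t)<\ell$. The case $t=t_{j+1}$ follows by continuity.
\end{proof}

The third lemma is the core of the analysis. It shows that lucky evaluations never push the threshold out of the reach of the front.

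\begin{lemma}\label{lem:key}
For all $t\le N^6$ with $t<t_D$ we have $a_t(b_t)\ge N^{-4}$.
\end{lemma}

\begin{proof}
Suppose that the claim fails at time $t^*$. We will show that fewer than $\mu$ individuals have a stored value of at least $v_{t^*}$, which is impossible.

We have $v_{t^*}>b_{t^*}+u$, whereas $v_0<b_0+u$ by~\eqref{eq:start}. Let $t^\circ>0$ be the earliest time such that
\begin{equation}\label{eq:zone}
v_s>b_s+u\quad\text{for all }s\in[t^\circ,t^*].
\end{equation}
Write $b^\circ=b_{t^\circ}$, $b^*=b_{t^*}<D$ and $w=b^\circ+u$. One iteration before $t^\circ$, the threshold was at most $w$. Applying~\eqref{eq:alive} at that time gives
\begin{equation}\label{eq:entry}
\sum_xg_{t^\circ}(x)\,G(w-f(x))\le\mu+N^{57}+1\le2\mu.
\end{equation}
Let $\tau_j=\max\{t_j,t^\circ\}$ for $j\in[b^\circ..b^*]$, and let $\tau_{b^*+1}=t^*$. The front equals $j$ on $[\tau_j,\tau_{j+1})$.

We compare the run with flows in which only the levels up to $j$ reproduce. With $\bar G$ as in Lemma~\ref{lem:tail}, define
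\[
\bar a_s(i)=\bar G(v_s-i),\qquad\theta_j(t,t')=\int_t^{t'}\bar a_s(j)\,ds,\qquad A^j_s=\bar a_s\ind_{\le j}M.
\]
We call $\theta_j$ the \emph{clock} of level $j$. It is non-decreasing in $j$. The solution of $\frac{d}{ds}\rho_s=\rho_sA_s^j$ is $\rho_{t'}=\rho_tU_j(t,t')$, where
\begin{equation}\label{eq:series}
U_j(t,t')=\sum_{r\ge0}\ \int_{t<s_1<\dots<s_r<t'}A^j_{s_1}\cdots A^j_{s_r}\,ds_1\cdots ds_r
\end{equation}
and the term with $r=0$ is the identity. By~\eqref{eq:norm} we have $\|\nu A_s^j\|\le2\bar a_s(j)\|\nu\|$. Gr\"onwall's inequality thus yields two facts.
\begin{enumerate}
\item[(G1)] We have $\|\nu U_j(t,t')\|\le e^{2\theta_j(t,t')}\|\nu\|$.
\item[(G2)] If $\|\rho_{s'}-\rho_t-\int_t^{s'}\rho_sA^j_s\,ds\|\le\eta$ for all $s'\in[t,t']$, then $\|\rho_{t'}-\rho_tU_j(t,t')\|\le\eta\,e^{2\theta_j(t,t')}$.
\end{enumerate}

\emph{Step 1: a level reached by the front has little clock time left.} Let $j\in[b^\circ..b^*]$. While the front equals $j+i$, we have $\bar a_s(j)\le e^{-\lfloor i/K\rfloor}a_s(j+i)$ by~\eqref{eq:zone} and Lemma~\ref{lem:tail}(2). Lemma~\ref{lem:front} and assumption~\eqref{eq:cond} give
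\begin{equation}\label{eq:clock}
\theta_j(\tau_j,t^*)\le\ell\sum_{i\ge0}e^{-\lfloor i/K\rfloor}\le2(K+1)\ell\le L.
\end{equation}

\emph{Step 2: the flow $U_j$ is accurate until the front passes $j$.} For $s\in[t^\circ,\tau_{j+1})$, the functions $a_s$ and $\bar a_s\ind_{\le j}$ agree on all levels up to $b_s$. The other levels have $g_s$-mass less than $\Gamma$. By~\eqref{eq:flow}, on every subinterval of $[t^\circ,\tau_{j+1}]$ the measures $g_s$ satisfy the hypothesis of (G2) with $\eta=2N^{64}+N^6\Gamma\le N^{72}$. Hence
\begin{equation}\label{eq:approx}
\|g_{\tau_{j+1}}-g_tU_j(t,\tau_{j+1})\|\le N^{76}\quad\text{if }t\in[t^\circ,\tau_{j+1}]\text{ and }\theta_j(t,\tau_{j+1})\le2L.
\end{equation}
Define
\[
\nu_j=g_{\tau_{j+1}}U_j(\tau_{j+1},t^*),
\]
so that $\nu_{b^*}=g_{t^*}$. By (G1) and~\eqref{eq:clock}, every $t$ as in~\eqref{eq:approx} also satisfies
\begin{equation}\label{eq:approx2}
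\|\nu_j-g_tU_j(t,t^*)\|\le N^{78}.
\end{equation}

\emph{Step 3: few individuals arrive late.} Let $k$ be the largest $j\in[b^\circ..b^*]$ with $\theta_j(t^\circ,\tau_j)\le L$. It exists because $\tau_{b^\circ}=t^\circ$. We claim that
\begin{equation}\label{eq:late}
\nu_j({>}j)\le N^{94}\quad\text{for all }j\in[k..b^*].
\end{equation}
The idea is that any line of descent that passes level $j$ late could also have been completed twice as fast, and we know that few individuals passed level $j$ early.

For $j=b^*$ the claim follows from $g_{t^*}({>}b^*)<\Gamma$. Let $k\le j<b^*$. By the maximality of $k$, there is a $t\in[t^\circ,\tau_{j+1}]$ with $\theta_{j+1}(t,\tau_{j+1})=L$. By~\eqref{eq:clock}, the number $\Lambda=\theta_{j+1}(t,t^*)$ lies in $[L,2L]$. In~\eqref{eq:series} we use $\vartheta=\theta_{j+1}(t,s)$ as the time variable. Times with $\bar a_s(j+1)=0$ have $A^j_s=0$ and can be dropped. The substitution replaces $A_s^j$ by
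\[
B_\vartheta=\frac{\bar a_s}{\bar a_s(j+1)}\,\ind_{\le j}M.
\]
This matrix is non-negative and has row sums at most $1$. Since the threshold never decreases, Lemma~\ref{lem:tail}(1) shows that each of its entries is non-increasing in $\vartheta$. Let
\[
m_r(\vartheta)=\int_{0<\vartheta_1<\dots<\vartheta_r<\vartheta}(g_tB_{\vartheta_1}\cdots B_{\vartheta_r})({>}j)\,d\vartheta_1\cdots d\vartheta_r.
\]
Halving all integration variables does not decrease the integrand. Also, $g_t$ has total mass at most $2N^{106}$. These two observations give
\[
m_r(\Lambda)\le2^rm_r(\Lambda/2)\le2^rm_r(L)\qquad\text{and}\qquad m_r(\Lambda)\le2N^{106}\,\frac{(2L)^r}{r!}.
\]
As $\tau_{j+1}=t_{j+1}>0$, we have $g_{\tau_{j+1}}({>}j)\le\Gamma+1$. So~\eqref{eq:approx} yields
\[
\sum_{r\ge0}m_r(L)=\big(g_tU_j(t,\tau_{j+1})\big)({>}j)\le2N^{76}.
\]
We take the geometric mean of the two bounds on $m_r(\Lambda)$ and apply the Cauchy--Schwarz inequality:
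\[
\big(g_tU_j(t,t^*)\big)({>}j)=\sum_{r\ge0}m_r(\Lambda)\le\Big(\sum_{r\ge0}m_r(L)\Big)^{1/2}\Big(2N^{106}\sum_{r\ge0}\frac{(4L)^r}{r!}\Big)^{1/2}\le2N^{93}.
\]
Together with~\eqref{eq:approx2}, this proves~\eqref{eq:late}.

\emph{Step 4: the levels above $k$ have few descendants.} Let $k<j\le b^*$, and consider $\rho_s=g_{\tau_j}U_{j-1}(\tau_j,s)$ for $s\in[\tau_j,t^*]$. These measures increase to $\rho_{t^*}=\nu_{j-1}$. By~\eqref{eq:late}, their mass on level $j$ is at most $N^{94}$. The matrices $A^{j-1}_s$ and $A^j_s$ differ only in the rows of level $j$. Hence $\rho$ satisfies the hypothesis of (G2) for $U_j$ with $\eta=N^{94}\theta_j(\tau_j,t^*)\le LN^{94}$, and we obtain
\[
\|\nu_{j-1}-g_{\tau_j}U_j(\tau_j,t^*)\|\le LN^{96}.
\]
Combining this with~\eqref{eq:approx2} for $t=\tau_j$ gives $\|\nu_j-\nu_{j-1}\|\le N^{97}$. There are fewer than $N$ such $j$, so
\begin{equation}\label{eq:telescope}
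\|g_{t^*}-\nu_k\|\le N^{98}.
\end{equation}

\emph{Step 5: the remaining individuals cannot fill the population.} The choice of $k$ and~\eqref{eq:clock} give $\theta_k(t^\circ,t^*)\le2L$. So~\eqref{eq:approx2} applies with $j=k$ and $t=t^\circ$. Let $\varphi=a_{t^*}\ind_{\le k}$, which equals $\bar a_{t^*}\ind_{\le k}$ by~\eqref{eq:zone}. Using \eqref{eq:alive}, \eqref{eq:telescope}, \eqref{eq:late} and~\eqref{eq:approx2} in this order, we get
\begin{equation}\label{eq:count}
\mu=P_{t^*}(1)\le\big(g_{t^\circ}U_k(t^\circ,t^*)\big)(\varphi)+N^{57}+N^{98}+N^{94}+N^{78}.
\end{equation}
For $s\ge t^\circ$ we have $v_s\ge w$. Since $w-k\le u$, we also have $\bar G(w-k)=1/N$. Lemma~\ref{lem:tail}(1) therefore gives
\[
\bar a_s(i)\le N\,G(w-i)\,\bar a_s(k)\quad\text{for all }i\le k.
\]
Expand the first term on the right of~\eqref{eq:count} by~\eqref{eq:series}. In each summand, apply this inequality to the leftmost factor of the form $\bar a_s\ind_{\le k}$, which for $r=0$ is $\varphi$ itself. Bound each other such factor by its maximum $\bar a_s(k)$. With~\eqref{eq:entry} and $\bar a_{t^*}(k)\le a_{t^*}(b^*)<N^{-4}$, we obtain
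\[
\big(g_{t^\circ}U_k(t^\circ,t^*)\big)(\varphi)\le2\mu N\,e^{\theta_k(t^\circ,t^*)}\,\bar a_{t^*}(k)\le\frac{2\mu}N.
\]
Now~\eqref{eq:count} implies $N^{100}\le2N^{99}+2N^{98}$, a contradiction.
\end{proof}

With these lemmas, the two results follow quickly.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a run that satisfies~\eqref{eq:alive} and~\eqref{eq:flow}. By Lemmas~\ref{lem:front} and~\ref{lem:key}, before time $N^6$ the front stays at each level $j<D$ for at most $\ell N^4$ time units. Since $D<N$ and $\ell\le L<N$, we conclude that $t_D\le D\ell N^4<N^6$.

Let $t=\max\{0,t_D-1/\mu\}$. Then $g_t({\ge}D)\ge\Gamma-1$. By~\eqref{eq:start} or Lemma~\ref{lem:key}, also $a_t(D)\ge N^{-4}$. So~\eqref{eq:alive} gives
\[
P_t({\ge}D)\ge(\Gamma-1)N^{-4}-N^{57}>0.
\]
At most $2N^{106}\le\mu^{1.1}$ evaluations have taken place by then, which proves the first claim.

In any run, each iteration creates an optimum with probability at least $n^{-n}$. For $N\ge n$ we thus have $E[T]\le2N^{106}+\exp(-N^3)\,n^n\le\mu^{1.1}$.
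\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
We have $L\ge32L^*\ge\ln n$ and $L\ge\ln(D+1)$. By Lemma~\ref{lem:tail}(3) and~\eqref{eq:Lstar}, $K(L)+1\le K(L^*)+1\le2L^*/\ln n$. For $p=\frac1{en}$ and $n\ge4$ we have $\ln(1+1/p)\le2\ln n$. Hence~\eqref{eq:cond} holds.
\end{proof}

\subsection{A Lower Bound for All Population Sizes}

We next show that, as long as $L^*\le\sqrt n$, the exponent $O(L^*)$ is optimal already on \onemax.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $G$ be log-concave on $\R$, and let $\mu$ be arbitrary. Then the runtime of the \mea on \onemax satisfies $T\ge\exp(c_0\min\{L^*,\sqrt n\})$ with probability at least $1/2$.
\end{theorem}

The proof formalizes that the algorithm is not much better than blind search on a range of levels whose acceptance probabilities differ only by a constant factor. From here on, $t=0,1,\dots$ counts iterations, and $v_t$ is the threshold at the start of iteration~$t$. We state the main step for a general function, since we use it again in Section~\ref{sec:long}. It does not need log-concavity.

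\begin{lemma}\label{lem:blind}
Let $f\colon\{0,1\}^n\to[0..D]$, let $k$ and $S$ be positive integers, and let $\lambda\ge1$. Put $\psi(x)=\lambda^{\max\{0,f(x)-D+k\}}$, and assume that $\sum_yM(x,y)\psi(y)\le3\psi(x)$ for all $x$. Let $\bar\psi$ be the average of $\psi$ over $\{0,1\}^n$, and let $W=\{x\mid f(x)\ge D-k\}$. Let $I$ be the set of those iterations within the first $S$ evaluations at whose start the population contains a point of $W$. Then, for every $\theta\ge0$,
\begin{align}
E\Big[\frac1\mu\sum_{t\in I}G(v_t-D+k)\Big]&\le24(1+\ln S),\label{eq:blind1}\\
\Pr\Big[T\le S\text{ and }\frac1\mu\sum_{t\in I}G(v_t-D)\le\theta\Big]&\le12\,\bar\psi\,S^2e^{3\theta}\lambda^{-k}.\label{eq:blind2}
\end{align}
\end{lemma}

\begin{proof}
We draw the errors $\xi_1,\xi_2,\dots$ for the successive evaluations of points of $W$ in advance. The numbers $U_i=G(\xi_i)$ are independent and uniform in $[0,1]$. Let $R_c$ be as in Lemma~\ref{lem:sample}.

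At the start of iteration $t\in I$, let $c_t$ individuals of $W$ have been evaluated, and let $Y_t\ge1$ of them be in the population. Each of the $c_t$ individuals with $U_i<G(v_t-D+k)$ has a stored value above $v_t$, so it is in the population. Therefore
\[
G(v_t-D+k)\le R_{c_t}Y_t/c_t.
\]
Given the past, iteration $t$ increases $c_t$ with probability at least $Y_t/(4\mu)$, since it suffices to copy a parent in $W$. Each value of $c_t$ is left at most once. Hence the left side of~\eqref{eq:blind1} is at most
\[
4E\Big[\sum_{t\in I}\ind[c_{t+1}>c_t]\,\frac{R_{c_t}}{c_t}\Big]\le4\sum_{c=1}^S\frac{E[R_c]}c\le24(1+\ln S).
\]

For~\eqref{eq:blind2}, let $Z_t$ be the sum of $\psi$ over the individuals of $W$ in the population. Let $\gamma_t=\ind[t\in I]\,G(v_t-D)/\mu$ and $C_t=\sum_{s<t}\gamma_s$. Consider an iteration $t$ within the first $S$ evaluations. Since $\psi=1$ outside $W$, its offspring $y$ satisfies $E[\psi(y)\mid\text{past}]\le3(Z_t/\mu+1)$. Every offspring is accepted with probability at most $G(v_t-D)$, and $Z_t=0$ for $t\notin I$. Thus
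\[
E[Z_{t+1}\mid\text{past}]\le(1+3\gamma_t)Z_t+3.
\]
By induction, $E[Z_te^{-3C_t}]\le\mu\bar\psi+3t\le3S\bar\psi$. An optimum has $\psi=\lambda^k$. So the probability that $C_t\le\theta$ and iteration $t$ creates an optimum is at most
\[
3\,(3S\bar\psi e^{3\theta}+1)\,\lambda^{-k}\le12\,S\bar\psi e^{3\theta}\lambda^{-k}.
\]
An initial point is optimal with probability at most $\bar\psi\lambda^{-k}$. Summing over the first $S$ evaluations proves~\eqref{eq:blind2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\frac12\min\{L^*,\sqrt n\}$. With probability $1-o(1)$, all initial points among the first $\sqrt n$ evaluations have at least $n/4$ zero-bits, and the first $\sqrt n$ mutations together flip fewer than $n/4$ bits. In this case $T>\sqrt n$, which settles the case $L\le2\ln n$.

Now let $L>2\ln n$. Since $L<L^*$, we have $K(L)>L/\ln n$. Put $k=\lfloor L/\ln n\rfloor$ and $\lambda=n/k$. Then $k\le K(L)$ and $k\le\sqrt n$. Moreover, $\lambda^k\ge n^{k/2}\ge e^{L/4}$.

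To verify the assumption of Lemma~\ref{lem:blind}, fix $k$ zero-bits of $x$, or all of them if there are fewer. If the mutation flips $X$ of these bits, then $\psi(y)\le\lambda^X\psi(x)$, and $E[\lambda^X]\le(1+\lambda/n)^k\le e$. For large $n$ we also have $\bar\psi\le1+\lambda^kn^k2^{-n}\le2$.

Let $\delta=10^{-4}$, $S=\lfloor e^{\delta L}\rfloor$ and $\theta=L/24$. Except with probability at most $Se^{-L}$, the first $S$ errors are all at most $u(L)$. Then every $t\in I$ has $v_t-n\le u(L)$, and Lemma~\ref{lem:tail}(4) gives $G(v_t-n)\le e\,G(v_t-n+k)$. Markov's inequality applied to~\eqref{eq:blind1}, together with~\eqref{eq:blind2}, yields
\[
\Pr[T\le S]\le Se^{-L}+\frac{24e(1+\delta L)}{L/24}+24\,e^{2\delta L+L/8-L/4}=576\,e\,\delta+o(1)<\frac12.\qedhere
\]
\end{proof}

\subsection{Small Populations}

The following bound applies to all populations that are smaller than $n$ by a polynomial factor. This includes the \oea.

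\begin{theorem}\label{thm:small}
Let $\varepsilon\in(0,1)$ be constant, let $\mu\le n^{1-\varepsilon}$, and let $G$ be log-concave on $\R$. Let $L\in[\ln n,n^{\varepsilon/4}]$ satisfy $K(L)\ge4/(\varepsilon\ln n)$. Then the runtime of the \mea on \onemax satisfies $T\ge e^{L/2}$ with probability $1-o(1)$.
\end{theorem}

We bound the number of accepted offspring, an idea used for frozen noise in~\cite{FKNR22}, and show that too few of them are improvements.

\begin{proof}
Let $S=\lfloor e^{L/2}\rfloor$ and $k=\lceil n^{\varepsilon/4}\rceil$, and consider only the first $S$ evaluations. Call a point \emph{near} if it has at most $4k$ zero-bits. With probability $1-o(1)$, no error exceeds $u(L)$, no initial point is near, and no mutation flips more than $k$ bits. Indeed, the three failure probabilities are at most $Se^{-L}$, $S(n+1)^{4k}2^{-n}$ and $S/k!$.

Let $Q$ be the sum of $\max\{0,f(y)-f(x)\}$ over all iterations in which the parent $x$ is near, $v_t-f(x)\le u(L)$, and the offspring $y$ is accepted. Suppose that the three events hold and that $T\le S$. Consider the line of ancestors of the first optimum. The child of the last ancestor that is not near has more than $3k$ zero-bits, while the parent of the optimum has at most $k$. All individuals between them were accepted. Hence $Q\ge2k$.

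To bound $E[Q]$, consider an iteration with a near parent $x$ and $z=v_t-f(x)\le u(L)$. Mutation gains exactly $i\ge1$ levels with probability at most $(4k/n)^i$. By Lemma~\ref{lem:tail}(4), such an offspring is accepted with probability $G(z-i)\le n^{i\varepsilon/4}G(z)$. Put $q=4kn^{\varepsilon/4-1}=o(1)$. For large $n$, the expected contribution of the iteration to $Q$ is at most
\[
\sum_{i\ge1}iq^iG(z)\le2qG(z).
\]
In the same iteration, a copy of $x$ is created and accepted with probability at least $G(z)/4$. So $E[Q]$ is at most $8q$ times the expected number of accepted near offspring.

The $i$-th individual evaluated on a given level can be accepted only if its error is among the $\mu$ largest of the first $i$ errors on that level. If we draw these errors in advance, this event has probability at most $\mu/i$. Each level therefore receives at most $\mu(1+\ln S)$ accepted offspring in expectation. By Markov's inequality,
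\[
\Pr[Q\ge2k]\le\frac{8q(4k+1)\mu(1+\ln S)}{2k}=O(q\mu L)=O(n^{-\varepsilon/4}).\qedhere
\]
\end{proof}

\subsection{Long-tailed Noise}\label{sec:long}

A distribution is \emph{long-tailed} if $G$ is positive and $G(z+1)/G(z)\to1$ as $z\to\infty$. Examples are the Pareto, log-normal and Student distributions, and Weibull distributions with shape parameter below one. Several of these have finite moments of all orders.

\begin{theorem}\label{thm:long}
Fix a long-tailed noise distribution and a constant $C\ge1$. There is a constant $k$ such that, for all sufficiently large $n$, some unimodal function $f\colon\{0,1\}^n\to[0..k]$ has the following property. For every $\mu$, the runtime of the \mea on $f$ satisfies $T\ge n^C$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Let $k=\lceil591C\rceil$, and let $\lambda=2^d$ be the largest power of two with $k(\lambda-1)\le n$. Then $\lambda\ge n/(2k)$. Choose $k$ disjoint blocks of $\lambda-1$ positions. As in a Hamming code, label the positions of each block with the non-zero vectors of $\mathbb F_2^d$. The \emph{syndrome} of a block is the sum of the labels of its one-bits. Let $f(x)$ be the number of blocks with syndrome zero. A single bit flip cancels any non-zero syndrome, so $f$ is unimodal with $D=k$.

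We apply Lemma~\ref{lem:blind}, in which now $\psi=\lambda^f$. The syndromes of a random point are independent and uniform, so $\bar\psi\le2^k$. Mutation changes the syndrome of a block with probability at most $(\lambda-1)/n$. All non-zero changes are equally likely, because the invertible linear maps permute the labels transitively. A non-zero syndrome is thus cancelled with probability at most $1/n$, independently for all blocks. This gives
\[
\sum_yM(x,y)\psi(y)\le\Big(1+\frac{\lambda-1}n\Big)^k\psi(x)\le e\,\psi(x).
\]

Choose a constant $z_0$ such that $G(v-k)\le2G(v)$ for all $v\ge z_0$. Each offspring has a stored value of at least $z_0$ with probability at least $G(z_0)$. After $\mu$ such offspring, the threshold is at least $z_0$. Hence the expected number of iterations with $v_t<z_0$ is at most $\mu/G(z_0)$. For $S=\lfloor n^C\rfloor$ and large $n$, inequality~\eqref{eq:blind1} now gives
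\[
E\Big[\frac1\mu\sum_{t\in I}G(v_t-k)\Big]\le\frac1{G(z_0)}+48(1+\ln S)\le49\,C\ln n.
\]
With $\theta=196\,C\ln n$, Markov's inequality and~\eqref{eq:blind2} yield
\[
\Pr[T\le S]\le\frac14+12\cdot2^kn^{590C}\Big(\frac{2k}n\Big)^k=\frac14+o(1).\qedhere
\]
\end{proof}

\subsection{Discussion of the Theoretical Results}

We now derive the consequences stated in the introduction.

Consider first a fixed noise distribution whose upper tail is log-concave. By this we mean that $G$ is log-concave on some half-line $[z_0,\infty)$ with $G(z_0)>0$. By Lemma~\ref{lem:tail}(3), $K(L)$ stays bounded as $L\to\infty$. Let $D$ and $1/p$ be polynomial in $n$. Then Theorem~\ref{thm:upper} applies to $\mu=n^C$ for every sufficiently large integer constant $C$, and the expected runtime is polynomial. This covers all unimodal functions with polynomially bounded integer values, and also multimodal functions such as jump functions with constant gap size. In particular, a single exponent serves all unimodal functions with $D\le n$. By Theorem~\ref{thm:long}, this last statement is false for every long-tailed distribution.

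For Gaussian noise of variance $\sigma^2>0$, the usual tail estimates show that for $z\ge0$ the function $-\ln G(z)$ is $\Theta(1+z^2/\sigma^2)$ and has derivative $\Theta((1+z/\sigma)/\sigma)$. Hence $K(L)=\Theta(\sigma/\sqrt L)$ for $L\ge1$, and
\[
L^*=\Theta\big(\log n+(\sigma\log n)^{2/3}\big).
\]
By Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}, some population size gives a polynomial expected runtime on \onemax if and only if $\sigma^2=O(\log n)$. The user does not need to know $\sigma$: one polynomial population size works for all $\sigma^2\in(0,\ln n]$ and all unimodal functions with $D\le n$. For $\mu\le n^{1-\varepsilon}$ and $\sigma^2=\omega(1/\log n)$, Theorem~\ref{thm:small} applies with $L=\Theta(\min\{\sigma^2\log^2n,n^{\varepsilon/4}\})=\omega(\log n)$. Large populations thus raise the tolerable variance by a factor of $\Omega(\log^2n)$.

For Laplace or exponential noise of scale $\sigma$ we have $K(L)=\sigma$ for $L\ge1$, and so $L^*=\max\{1,\sigma\}\ln n$ for $n\ge3$. Here the effect of the population size is even larger. For constant $\sigma$, a suitable polynomial population solves \onemax in polynomial expected time. Every $\mu\le n^{1-\varepsilon}$ needs at least $\exp(n^{\varepsilon/4}/2)$ evaluations with probability $1-o(1)$.

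Our bounds have clear limits. We chose the exponents for ease of verification, and the population sizes in Theorem~\ref{thm:upper} are far beyond practical ones. The upper and lower bounds match only up to a constant factor in the exponent, and only for $L^*=O(\sqrt n)$. The upper bound needs a direct improvement from every non-optimal point, so it gives no useful bound for wide plateaus. Finally, we do not claim that ignoring posterior noise is the best way to handle it. Resampling and the compact genetic algorithm tolerate much larger variances on \onemax~\cite{FKKS15}.

\section{Conclusion}

We have shown that a standard elitist EA can ignore unbounded measurement errors. If the errors have a fixed continuous distribution with a log-concave upper tail, a polynomial population suffices for all unimodal functions with polynomially bounded integer values. This supports the expectation of Antipov and Doerr in a noise model where their repair mechanism does not exist. The traditional concern about lucky evaluations is justified for small populations and for long tails. For Gaussian noise on \onemax, it applies to all population sizes exactly when the variance is not $O(\log n)$.

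The most immediate open problem is the smallest population size that copes with Gaussian noise of constant variance. Our results place it between $n^{1-o(1)}$ and a large polynomial. It would also be interesting to know whether \onemax, unlike the functions of Theorem~\ref{thm:long}, remains easy under long-tailed noise with finite mean.

\end{document}
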